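# Sharp Conditions on Cones in Banach Spaces for Best Approximations of Operators without Continuity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which the two order-completeness hypotheses of Li's best approximation theorem can be deleted, and we prove a converse of that theorem. We then replace isotonicity of the cone by a weaker condition on finite chains. In every Banach space, the approximate form of this condition characterizes the approximate solvability of the problem for compact increasing operators. For finite-dimensional cones, it characterizes exact solvability for all but countably many multiples $tf$, $0<t<1$, of the operator.

## 1. Introduction

Let $K$ be a cone in a Banach space $X$, with metric projection $P$, and let $f:K\to X$. A point $x\in K$ is a best approximation point for $f$ if $x\in P(f(x))$. Fan [7] obtained such points for continuous mappings on compact convex sets. When $f$ is increasing for the order $\preccurlyeq$ induced by $K$, continuity can be given up, provided that $P$ respects the order as well.

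Isac and Németh [11, 12] studied the cones in Euclidean and Hilbert spaces whose projections are increasing. Existence theorems for discontinuous operators were proved by Nishimura and Ok [17] in Hilbert lattices, and by Kong, Liu and Wu [13, 14] in classes of ordered Banach spaces. Li allowed an arbitrary Banach space and a set-valued projection. His main result is the following; the terminology is recalled in Section 2.

**Theorem** ([15, Theorem 6.1]). *Let $K$ be a downward isotone cone in a Banach space $X$ and let $f:K\to X$. Assume that*

a) *$X$ is re-chain-complete;*

b) *every set $P(a)$ is universally re-inductive;*

c) *$f$ is increasing;*

d) *$f(y)\preccurlyeq y$ for some $y\in K$.*

*Then the best approximation points for $f$ in $[0,y]$ form a nonempty re-inductive set.*

In reflexive spaces Li removed b) but kept a) [15, Corollary 6.1]. This leads to the question:

$$\text{What must really be assumed about } X \text{ and } K\,? \tag{1}$$

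We give three answers.

1. Both a) and b) can be deleted if $X$ contains no copy of $c_0$. Condition b) can be deleted if $X$ contains no copy of $\ell_\infty$, so in every separable space (Theorem 6.1). Neither isomorphic class can be enlarged by a single space (Corollary 6.1).

2. Condition a) is necessary, for every cone. So is *chainwise isotonicity*, which asks only that $P$ have an increasing selection along each finite chain in $K-K$. When nearest points are unique, these two conditions are also sufficient (Theorem 6.2).

3. Chainwise isotonicity can replace downward isotonicity, a) and b) together, with a slightly weaker conclusion. For an arbitrary cone in an arbitrary Banach space, its approximate form is equivalent to approximate solvability for all compact increasing $f:K\to K-K$ (Theorem 6.3). For a finite-dimensional cone, it holds if and only if, whenever $f$ satisfies c) and d), the operator $tf$ has a best approximation point in $[0,y]$ for all but countably many $t\in(0,1)$ (Theorem 6.4). Exceptional values of $t$ do occur.

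The order-theoretic fixed point theorems in [4, 6, 15, 19] concern increasing mappings, or set-valued mappings that are increasing upward or downward. They do not apply to chainwise isotone cones. We use instead topological fixed point theorems on spaces of increasing paths. This idea comes from Athey's work on monotone equilibria [2]. The use of a monotone parameter is in the spirit of Struwe's monotonicity trick [20].

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $K\ne\{0\}$ is a closed convex cone with $K\cap(-K)=\{0\}$. We write $a\preccurlyeq b$ if $b-a\in K$, and $[a,b]$ for order intervals. Chains are nonempty. For $a\in X$ and $z\in K$, put

$$d(a)=\operatorname{dist}(a,K),\qquad \rho(z,a)=\|z-a\|-d(a),\qquad P(a)=\{z\in K:\rho(z,a)=0\}.$$

The function $\rho$ is nonnegative, convex in $z$, and satisfies

$$|\rho(z,a)-\rho(z',a')|\le\|z-z'\|+2\|a-a'\|. \tag{2}$$

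Hence $P$ has closed graph and convex values. Also $P(ta)=tP(a)$ for $t>0$, and $P(y)=\{y\}$ for $y\in K$.

A set-valued mapping $Q$ is *increasing downward* if, whenever $a\preccurlyeq b$, each point of $Q(b)$ dominates a point of $Q(a)$. The cone $K$ is *downward isotone* if $P$ has nonempty values and is increasing downward. The upward notions are dual.

The space $X$ is *chain-complete* if each chain that is bounded above has a supremum. By the symmetry $x\mapsto -x$, this is the same as the dual property, called re-chain-completeness in [15]. A set $A$ is *re-inductive* if each chain in $A$ has a lower bound in $A$. It is *universally re-inductive* if each chain in $A+K$ has a lower bound in $A$.

We call $(f,y)$ an *admissible pair* if $f:K\to X$ is increasing, $y\in K$ and $f(y)\preccurlyeq y$. Let $\mathcal B(f)=\{x\in K:x\in P(f(x))\}$. We say that $K$ has *property* (BA) if $\mathcal B(f)\neq\emptyset$ for every admissible pair.

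**Lemma 2.1.** *If $a\notin K$, there is $\varphi\in X^*$ with $\varphi(a)<0$ and $\varphi=0$ on $P(a)$.*

*Proof.* Separating $K$ from the open ball of radius $d(a)$ about $a$ gives $\varphi$ of norm one with $\varphi\ge0$ on $K$ and $\varphi(a)\le-d(a)$. For $z\in P(a)$ we get $0\le\varphi(z)\le\varphi(a)+\|z-a\|\le0$. □

The cone is *regular* if every order bounded increasing sequence converges. In that case every order bounded chain converges, both as an increasing net and as a decreasing net, since otherwise it would contain a monotone sequence that is not Cauchy. The limits are its supremum and infimum. In particular, $X$ is chain-complete.

We use two classical theorems.

- **Bessaga–Pełczyński [3].** If $X$ contains no isomorphic copy of $c_0$, and the sums $\sum_{n\le N}c_nu_n$ with $|c_n|\le1$ are uniformly bounded, then $\sum u_n$ converges.
- **Rosenthal [18].** If $T:\ell_\infty\to X$ is bounded and linear and $\inf_n\|Te_n\|>0$, then $X$ contains a copy of $\ell_\infty$.

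The next lemma is a routine consequence. It is classical for Banach lattices, and the separable case of (ii) is due to Glück [10, Theorem 3.1].

**Lemma 2.2.** *Suppose that $0\preccurlyeq x\preccurlyeq x'$ implies $\|x\|\le\|x'\|$. Then $K$ is regular in each of the following cases:*

(i) *$X$ contains no copy of $c_0$;*

(ii) *$X$ is chain-complete and contains no copy of $\ell_\infty$.*

*Proof.* If $K$ is not regular, there are $u,u_n\in K$ with $\inf\|u_n\|>0$ and $\sum_{n\le N}u_n\preccurlyeq u$ for all $N$. The sums $\sum_{n\le N}c_nu_n$ with $|c_n|\le1$ lie in $[-u,u]$, where the norm is at most $3\|u\|$. So $X$ contains $c_0$.

If $X$ is chain-complete, put $Tc=\sup_N\sum_{n\le N}c_nu_n$ for $c\in\ell_\infty^+$. This mapping is additive and positively homogeneous. Its linear extension maps the unit ball into $[-u,u]$, and $Te_n=u_n$. So $X$ contains $\ell_\infty$. □

## 3. Two counterexamples

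The examples of this section show that $c_0$ and $\ell_\infty$ are obstacles to deleting a) and b), respectively.

**Example 3.1.** *If $X$ contains a copy of $c_0$, then for some equivalent norm it contains a downward isotone cone without* (BA).

*Proof.* The space $c$ of convergent sequences is isomorphic to $c_0$. Take a subspace $Y\subseteq X$ and an isomorphism of $Y$ onto $c$. Extend it, coordinate by coordinate, to a bounded operator $T:X\to\ell_\infty$. Give $X$ the equivalent norm $\|Tx\|_\infty+\operatorname{dist}(x,Y)$, identify $Y$ with $c$, and let $K=c^+$. Then $P(a)$ is the set of points of $c^+$ nearest to $\alpha=Ta$ in $\ell_\infty$.

Let $\delta=\operatorname{dist}(\alpha,c^+)$. Take a minimizing sequence in $c^+$, and let $L\ge0$ be a cluster point of the limits of its members. Then $\limsup|\alpha_n-L|\le\delta$. Let $z_n$ be the point nearest to $L$ in the nonempty interval $[\max(0,\alpha_n-\delta),\alpha_n+\delta]$. Then $z_n\to L$, so $z\in P(a)$.

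If $a\preccurlyeq b$, then $\operatorname{dist}(Tb,c^+)\le\delta$. Each $w\in P(b)$ therefore satisfies $w_n\ge\alpha_n-\delta$, so $z\wedge w\in P(a)$. Thus $K$ is downward isotone.

Finally, let $f(x)=(1,0,x_1,x_2,\dots)$ and $y=\mathbf 1=(1,1,\dots)$. This pair is admissible. As $f(K)\subseteq K$, a best approximation point would be a fixed point. It would equal $(1,0,1,0,\dots)$, which is not in $c$. □

**Example 3.2.** *If $X$ contains a copy of $\ell_\infty$, then for some equivalent norm it contains a downward isotone cone without* (BA) *for which $X$ is chain-complete.*

*Proof.* A copy of $\ell_\infty$ is complemented. Using the sum norm and a cone inside that copy, we may suppose that $X=\ell_\infty\times\ell_\infty$. Let $K$ be the usual positive cone, so that $X$ is chain-complete, and put

$$\|(p,q)\|=\max\{\|p+q\|_\infty,\ \tfrac12\|p\|_\infty,\ \limsup|p_n|\}.$$

For $a=-(\alpha,\beta)$, the number $d(a)$ is the infimum of the norms of the points $(p,q)\succcurlyeq(\alpha,\beta)$. We claim that it is attained and equals

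$$\lambda=\max\{0,\ \sup(\alpha_n+\beta_n),\ \tfrac12\sup\alpha_n,\ \limsup\alpha_n,\ \tfrac13\sup\beta_n,\ \tfrac12\limsup\beta_n\}. \tag{3}$$

The inequality $d(a)\ge\lambda$ follows from the definition of the norm and from $q=(p+q)-p$. Conversely, set $p_n=\max\{\alpha_n,\min(0,\lambda-\beta_n)\}$ and $q_n=\lambda-p_n$. Then $(p,q)\succcurlyeq(\alpha,\beta)$. Since $\min(0,\lambda-\beta_n)\le p_n\le\max(0,\alpha_n)$, we also have $\|(p,q)\|\le\lambda$.

Next we prove an analogue of the linking property of generalized polymatroids [8]:

$$l\preccurlyeq u,\quad l\preccurlyeq v,\quad \tilde v\preccurlyeq u,\quad \|v\|,\|\tilde v\|\le\lambda\quad\Longrightarrow\quad [l,u]\text{ has a point of norm at most }\lambda. \tag{4}$$

Write $l=(l',l'')$, $u=(u',u'')$, $v=(p,q)$, $\tilde v=(\tilde p,\tilde q)$ and $r_n=\max(|p_n|,|\tilde p_n|)$. The rectangle

$$[\max(l'_n,-r_n),\min(u'_n,r_n)]\times[l''_n,u''_n]$$

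is nonempty. Its lower corner is below $(p_n,q_n)$ and its upper corner is above $(\tilde p_n,\tilde q_n)$. So it contains a point whose coordinate sum lies in $[-\lambda,\lambda]$. Since $r_n\le2\lambda$ and $\limsup r_n\le\lambda$, these points together form the element required in (4).

Now let $a\preccurlyeq b$ and $w\in P(b)$. Pick $z\in P(a)$, and note that $d(b)\le d(a)$. Apply (4) with $l=-a$, $u=w-a$, $v=z-a$, $\tilde v=w-b$ and $\lambda=d(a)$. Adding $a$ to the resulting point gives a point of $P(a)\cap[0,w]$. Thus $K$ is downward isotone.

For $x=(p,q)\in K$, let $m(x)$ be the least $n$ with $p_n>0$, and let $m(x)=\infty$ if $p=0$. Let $\chi_m$ be the indicator of $\{n:n\le m\}$, and define

$$f(x)=(2\cdot\mathbf 1,\,-3\chi_{m(x)}),\qquad y=(2\cdot\mathbf 1,0).$$

This pair is admissible. If $m=m(x)$ is finite, then (3) gives $d(f(x))=1$, while $\|x-f(x)\|\ge p_m+q_m+1>1$. If $m(x)=\infty$, then $d(f(x))=3/2$, while $\|x-f(x)\|\ge\limsup|p_n-2|=2$. Hence $\mathcal B(f)=\emptyset$. □

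## 4. Chainwise isotone cones and an example

For an admissible pair, $f([0,y])\subseteq y-K\subseteq K-K$. We therefore impose conditions on $P$ only on $K-K$.

**Definition 4.1.** The cone $K$ is *chainwise isotone* if, for every finite chain $a_1\preccurlyeq\dots\preccurlyeq a_n$ in $K-K$, there are $z_i\in P(a_i)$ with $z_1\preccurlyeq\dots\preccurlyeq z_n$. It is *approximately chainwise isotone* if, for every such chain and every $\varepsilon>0$, there are $z_1\preccurlyeq\dots\preccurlyeq z_n$ in $K$ with $\rho(z_i,a_i)\le\varepsilon$.

Downward isotone cones and upward isotone cones are chainwise isotone. So is the positive cone of a Banach lattice, with $z_i=a_i^+$. If $X$ is reflexive or $K$ is finite-dimensional, the two notions coincide: take weak cluster points as $\varepsilon\to0$.

**Lemma 4.1.** *If $K$ is chainwise isotone and $0\preccurlyeq x\preccurlyeq x'$, then $\|x\|\le\|x'\|$.*

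*Proof.* The chain $-x\preccurlyeq0$ shows that $0\in P(-x)$. Hence $\|x\|=d(-x)\le\|(x'-x)+x\|=\|x'\|$. □

The next lemma supplies the test mappings for our necessity statements.

**Lemma 4.2.** *Let $a_1\preccurlyeq\dots\preccurlyeq a_n$ lie in $K-K$ and let $Q_1,\dots,Q_n\subseteq K$. Suppose that there are no points $z_i\in Q_i$ with $z_1\preccurlyeq\dots\preccurlyeq z_n$. Then there is an increasing $\iota:K\to\{1,\dots,n\}$ with $x\notin Q_{\iota(x)}$ for all $x$. The mapping $f(x)=a_{\iota(x)}$ belongs to an admissible pair.*

*Proof.* Put $U_1=K$ and $U_{i+1}=(Q_i\cap U_i)+K$. These sets decrease, they satisfy $U_i+K=U_i$, and $U_{n+1}=\emptyset$ by assumption. So $\iota(x)=\max\{i:x\in U_i\}$ is increasing. If $x\in Q_{\iota(x)}$, then $x\in U_{\iota(x)+1}$, which is impossible. For the last assertion, choose $y\in K$ with $a_n\preccurlyeq y$. □

Li [15, Example 3.1] showed that the circular cone in Euclidean $\mathbb R^3$ is not isotone, and Euclidean isotone cones are simplicial [11, 12]. The following statement holds for every norm.

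**Theorem 4.1.** *Let $K$ be finite-dimensional. Suppose that $P(a)\cap[0,y]\ne\emptyset$ whenever $a\preccurlyeq y$ and $y\in K$, as is the case if $K$ is chainwise isotone. Then $K$ is generated by finitely many vectors.*

*Proof.* The cone is generated by its extreme rays. Suppose that there are infinitely many. Choose distinct unit vectors $r_j$ on extreme rays, with $r_j\to r$. After discarding finitely many terms, all tails of the sequence span the same subspace $V$, and $r\in V$.

Let $e$ be an interior point of $K\cap V$ relative to $V$. Put $a=r-\varepsilon e\in V$, with $\varepsilon>0$ so small that $\varepsilon\|e\|<\|a\|$. Then $0\notin P(a)$.

For large $j$ we have $r_j-a=\varepsilon e+(r_j-r)\in K$. So $P(a)$ meets $[0,r_j]$, and by extremality it contains a positive multiple of $r_j$. In particular $P(a)$ is not a singleton, so $a\notin K$. The functional of Lemma 2.1 vanishes on a tail of $(r_j)$, hence on $V$. This contradicts $\varphi(a)<0$. □

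**Example 4.1.** *There is a chainwise isotone cone without* (BA) *in a five-dimensional normed space.*

*Proof.* Write points as $(\sigma,s,u)$, with $\sigma,s\in\mathbb R$ and $u=(u_0,u_1,u_2)$. Put

$$K=\{\sigma\ge|s|,\ u\ge0\},\qquad \|(\sigma,s,u)\|=4\|u\|_1+2|\sigma+u_0|+\nu(s,u),$$

where

$$\nu(s,u)=\max\{|s-u_1+u_2|,\ r(u)\},\qquad r(u)=|u_1+u_2-u_0|+\tfrac12|u_0|.$$

We first compute the nearest points $(\sigma',s',u')$ to $a=(\sigma,s,u)$. Let $t=u^-$. For $u'\ge0$ we have $\|u'-u\|_1=\|t\|_1+\|u'-u^+\|_1$. The last two terms of the norm are together $\frac72$-Lipschitz in $u$ for $\|\cdot\|_1$. Hence $u'=u^+$ and $u'-u=t$.

Next, $\sigma'=(\sigma-t_0)^+$. Indeed, moving $\sigma'$ a distance $h$ to that value lowers the second term by $2h$. It forces a change of at most $h$ in $s'$, and hence in $\nu$.

Finally, $s'$ is any minimizer of the convex function $\nu(s'-s,t)$ on $[-\sigma',\sigma']$. The minimizers of $\nu(\cdot,t)$ on $\mathbb R$ form the interval $I(t)$ with centre $t_1-t_2$ and radius $r(t)$. Let $R(\sigma,s)=(\sigma^+,\bar s)$, where $\bar s$ is the point of $[-\sigma^+,\sigma^+]$ nearest to $s$. Then

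$$\big(R(\sigma-t_0,s+h),\,u^+\big)\in P(a)\quad\text{for all }h\in I(t). \tag{5}$$

The mapping $R$ is increasing for the cone $\{\sigma\ge|s|\}$, because $\sigma^+\pm\bar s$ is the median of $0$, $\sigma\pm s$ and $2\sigma^+$.

Now take a chain $a^1\preccurlyeq\dots\preccurlyeq a^n$, with $a^i=(\sigma_i,s_i,u^i)$. The vectors $t^i=(u^i)^-$ decrease. Put $m_i=t^i_0$ and $\delta_i=\min(t^i_1,m_i)-\min(t^i_2,m_i)$. Both minima decrease in $i$ and lie in $[0,m_i]$, so $|\delta_i-\delta_j|\le\max(m_i,m_j)$. It follows that the numbers

$$h_i=\max_j\big(\delta_j-\tfrac12m_j-|m_i-m_j|\big)$$

satisfy $|h_i-\delta_i|\le m_i/2$ and $|h_i-h_j|\le|m_i-m_j|$. Moreover,

$$|t^i_1-t^i_2-\delta_i|=|(t^i_1-m_i)^+-(t^i_2-m_i)^+|\le|t^i_1+t^i_2-m_i|,$$

so $h_i\in I(t^i)$. The points $(\sigma_i-m_i,s_i+h_i)$ increase with $i$. By (5), $K$ is chainwise isotone.

For $x=(\sigma,s,u)\in K$, put $f(x)=(3,0,-t(x))$, where

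$$t(x)=\begin{cases}(1,1,1),&\sigma<2,\\(1,1,0),&\sigma=2,\ s\le0,\\(1,0,1),&\sigma=2,\ s>0,\\(1,0,0),&\sigma>2.\end{cases}$$

Comparable points with equal $\sigma$ have equal $s$. So $f$ is increasing, and it is admissible with $y=(3,0,0)$. If $x\in P(f(x))$, then $\sigma=2$. For $s\le0$ the description of $P$ gives $s\in[\frac12,\frac32]$, and for $s>0$ it gives $s\in[-\frac32,-\frac12]$. Both are impossible. □

## 5. Fixed point theorems

Our first theorem needs no compactness or inductivity of the values. The point is to apply Zorn's lemma in the graph of $Q$.

**Theorem 5.1.** *Let $K$ be regular, let $f:K\to X$ be increasing, and let $Q:X\to2^K$. Assume that*

(a) *$Q$ has closed graph and is increasing downward;*

(b) *there are $b\in X$ and $y\in Q(b)$ with $f(y)\preccurlyeq b$.*

*Then $\mathcal F=\{x\in[0,y]:x\in Q(f(x))\}$ is nonempty and re-inductive.*

*Proof.* Give the product order to

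$$S=\{(z,a):z\in Q(a),\ z\preccurlyeq y,\ f(z)\preccurlyeq a\preccurlyeq b\}\subseteq[0,y]\times[f(0),b].$$

It contains $(y,b)$. By regularity, a chain $\{(z_\alpha,a_\alpha)\}$ in $S$ converges, as a decreasing net, to a lower bound $(z,a)$. We have $z\in Q(a)$ because the graph is closed. From $f(z)\preccurlyeq f(z_\alpha)\preccurlyeq a_\alpha$ we get $f(z)\preccurlyeq a$. So $S$ is re-inductive, and each of its elements dominates a minimal one.

Let $(z,a)$ be minimal. By (a), there is $z'\in Q(f(z))$ with $z'\preccurlyeq z$. Then $(z',f(z))$ lies in $S$ and below $(z,a)$. Hence $z'=z$, and $z\in\mathcal F$.

If $C$ is a chain in $\mathcal F$, then $\{(x,f(x)):x\in C\}$ is a chain in $S$. A minimal element of $S$ below it yields a lower bound of $C$ in $\mathcal F$. □

Davis [5] proved that a lattice in which all increasing self-maps have fixed points is complete. For general posets, Markowsky's converse [16] assumes *least* fixed points. In ordered vector spaces, neither a lattice structure nor least fixed points are needed. The first step below is Davis's construction, and the second uses a reflection.

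**Theorem 5.2.** *If every increasing self-map of every nonempty order interval of $X$ has a fixed point, then $X$ is chain-complete.*

*Proof. Step 1.* Let $D$ and $U$ be chains, with every point of $D$ below every point of $U$. Let $M$ be the set of points above $D$ and below $U$. We show that $M$ is nonempty and that every increasing $g:M\to M$ has a fixed point.

Without changing $M$, pass to subsets so that $D$ is well ordered by $\preccurlyeq$ and $U$ by $\succcurlyeq$. Let $d_0$ and $u_0$ be their first elements. Extend $g$ (the empty mapping if $M=\emptyset$) to $[d_0,u_0]$ by

$$G(x)=\begin{cases}\text{the first }v\in D\text{ with }v\not\preccurlyeq x,&\text{if }x\text{ is not above }D,\\ g(x),&\text{if }x\in M,\\ \text{the first }u\in U\text{ with }x\not\preccurlyeq u,&\text{otherwise.}\end{cases}$$

This mapping is increasing within each of the three cases. When $x$ increases, it cannot pass to an earlier case. So $G$ is increasing. It has a fixed point, which can only lie in $M$.

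*Step 2.* Let $C$ be a chain whose set $L$ of lower bounds is nonempty. By Step 1, each chain in $L$ has an upper bound in $L$. So each point of $L$ lies below a maximal one, and it suffices to show that the maximal point is unique.

Suppose that $u\ne v$ are maximal in $L$. The chain $u+v-C$ lies below $u$, hence below $C$. The set between these two chains is

$$M=\{x\in L:u+v-x\in L\},$$

and it contains $u$ and $v$. The point $u$ is maximal in $M$. If $x\in M$ and $x\preccurlyeq u$, then $v\preccurlyeq u+v-x\in L$, so $x=u$. Thus $u$ is comparable with no other point of $M$. The mapping that sends $u$ to $v$, and all other points of $M$ to $u$, is therefore increasing. It has no fixed point, contrary to Step 1. □

The remaining two theorems assume increasing selections along finite chains only. We use the Kakutani–Fan–Glicksberg theorem [9]: a set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if it has closed graph and nonempty convex values.

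**Theorem 5.3.** *Let $A$ be a compact subset of a finite-dimensional space ordered by a closed pointed cone. Let $W\subseteq\mathbb R^m_+$ be nonempty, compact and convex, with $[0,v]\subseteq W$ for all $v\in W$. Let $g:W\to A$ and $Q:A\to2^W$. Assume that*

(a) *$g$ is increasing;*

(b) *$Q$ has closed graph and convex values;*

(c) *$Q$ has an increasing selection on every finite chain in $A$.*

*Then, for all but countably many $t\in(0,1)$, there is $x\in W$ with $x\in tQ(g(x))$.*

*Proof.* By (b), (c) and Tychonoff's theorem, $Q$ has an increasing selection on every chain in $A$. An increasing path in $A$ has at most countably many discontinuities, since the positive functionals span the dual space.

Fix $\tau\in(0,1]$. Let $\mathcal M\subseteq L_2((0,\tau);\mathbb R^m)$ be the set of left-continuous increasing paths $v:(0,\tau)\to W$. It is convex, and it is compact by Helly's selection theorem. Convergence in $\mathcal M$ implies pointwise convergence at each continuity point of the limit.

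For $v\in\mathcal M$, define an increasing path $x_v$ in $W$ by

$$(x_v(t))_j=\begin{cases}t\,v_j(t),&v_j(t)\ge\tau-t,\\0,&v_j(t)<\tau-t.\end{cases}$$

Then $h_v=g\circ x_v$ is an increasing path in $A$. Put

$$\Phi(v)=\{u\in\mathcal M:u(t)\in Q(h_v(t))\text{ for almost all }t\}.$$

This set is convex. It is nonempty, because we may compose $h_v$ with an increasing selection on its range and then take the left-continuous version.

We show that $\Phi$ has closed graph. Let $v^n\to v$. Consider a point $t$ at which $v$ and $h_v$ are continuous and $v_j(t)\ne\tau-t$ for all $j$. This excludes only countably many points. For $0<s<t<s'<\tau$, we claim that

$$x_v(s)\le x_{v^n}(t)\le x_v(s')\quad\text{for all large }n. \tag{6}$$

If $v_j(t)<\tau-t$, the $j$th coordinates of the first two vectors vanish for large $n$. If $v_j(t)>\tau-t$, then $v_j(t)>0$ and $(x_{v^n}(t))_j\to tv_j(t)$, whereas $(x_v(s))_j\le sv_j(t)$ and $(x_v(s'))_j\ge s'v_j(t)$. This proves (6).

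By (6), every cluster point of $h_{v^n}(t)$ lies between $h_v(s)$ and $h_v(s')$. Letting $s,s'\to t$ gives $h_{v^n}(t)\to h_v(t)$. If now $u^n\in\Phi(v^n)$ and $u^n\to u$, then (b) gives $u\in\Phi(v)$.

Hence there is $v\in\Phi(v)$. By (b), the relation $v(t)\in Q(h_v(t))$ extends from almost all $t$ to all common continuity points of $v$ and $h_v$. Each increasing function $v_j$ either vanishes identically or exceeds $\tau-t$ for all $t$ near $\tau$. So $x_v(t)=tv(t)$ on some interval $(\tau',\tau)$. At all but countably many points of that interval,

$$x_v(t)\in tQ(g(x_v(t))).$$

Let $E\subseteq(0,1)$ be the set of parameters with no solution. We have shown that every $\tau\in(0,1]$ has a left neighbourhood in which $E$ is countable. Let $\tau_0=\inf\{s\ge0:E\cap(s,1)\text{ is countable}\}$. Then $E\cap(\tau_0,1)$ is countable. If $\tau_0>0$, taking $\tau=\tau_0$ gives a contradiction. So $E$ is countable. □

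A discrete version of this argument works in every Banach space.

**Theorem 5.4.** *Let $D\subseteq K$ be bounded and convex, with $0\in D$, and let $f:D\to X$. Assume that*

(a) *$f$ is increasing and has relatively compact range;*

(b) *for every $\varepsilon>0$ and all $a_0\preccurlyeq\dots\preccurlyeq a_n$ in $f(D)$, there are $z_0\preccurlyeq\dots\preccurlyeq z_n$ in $D$ with $\rho(z_i,a_i)\le\varepsilon$.*

*Then $\inf_{x\in D}\rho(x,f(x))=0$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $A=\overline{f(D)}$ and $R=\sup_{x\in D}\|x\|$. Since $A$ is compact and the order is closed and antisymmetric, there is $\eta>0$ such that

$$a,b,c\in A,\quad a\preccurlyeq b\preccurlyeq c,\quad\|c-a\|\le\eta\quad\Longrightarrow\quad\|b-a\|\le\varepsilon. \tag{7}$$

Cover $A$ by $N$ sets of diameter at most $\eta$, and put $n=2N$.

The increasing $(n+1)$-tuples in $f(D)$ form a totally bounded set for the maximum norm. Choose an $\varepsilon$-net $a^1,\dots,a^L$ in this set. By (b), choose increasing tuples $z^l$ in $D$ with $\rho(z^l_i,a^l_i)\le\varepsilon$ for $0\le i\le n$.

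Fix numbers $1-\varepsilon\le t_0<\dots<t_n\le1$, and put

$$\Delta=\Big\{\mu\in\mathbb R^L:\mu_l\ge\frac{\varepsilon}{L},\ \sum_l\mu_l=1\Big\},\qquad x_i(\mu)=t_i\sum_l\mu_lz^l_i\in D.$$

The points $x_i(\mu)$ increase with $i$. So for each $\nu\in\Delta$ there is an index $l(\nu)$ with

$$\|f(x_i(\nu))-a^{l(\nu)}_i\|\le\varepsilon\quad\text{for all }i. \tag{8}$$

The set

$$V_\nu=\{\mu\in\Delta:t_{i-1}\mu_l<t_i\nu_l<t_{i+1}\mu_l\text{ for all }l\text{ and }0<i<n\}$$

is an open neighbourhood of $\nu$ in $\Delta$, and

$$x_{i-1}(\mu)\preccurlyeq x_i(\nu)\preccurlyeq x_{i+1}(\mu)\quad\text{for }\mu\in V_\nu,\ 0<i<n. \tag{9}$$

Take a finite subcover $(V_{\nu^k})$ of $\Delta$ and a continuous partition of unity $(p_k)$ subordinate to it. With $e_l$ the unit vectors of $\mathbb R^L$, Brouwer's theorem gives $\mu\in\Delta$ such that

$$\mu=(1-\varepsilon)\sum_kp_k(\mu)\,e_{l(\nu^k)}+\frac\varepsilon L(1,\dots,1). \tag{10}$$

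Put $b_i=f(x_i(\mu))$. Among the $N+1$ points $b_0,b_2,\dots,b_{2N}$, there are two with $\|b_{2j}-b_{2j'}\|\le\eta$ and $j<j'$. Let $i=2j+1$ and $x=x_i(\mu)$.

Suppose that $p_k(\mu)>0$. By (9), both $f(x_i(\nu^k))$ and $f(x)$ lie in $[b_{2j},b_{2j'}]$. By (7) and (8), $\|a_i^{l(\nu^k)}-f(x)\|\le3\varepsilon$. Then (2) gives $\rho(z_i^{l(\nu^k)},f(x))\le7\varepsilon$.

By convexity, the point $z=\sum_kp_k(\mu)z_i^{l(\nu^k)}$ satisfies $\rho(z,f(x))\le7\varepsilon$. By (10) and the choice of $t_i$, we have $\|x-z\|\le3R\varepsilon$. Hence $\rho(x,f(x))\le(7+3R)\varepsilon$. □

## 6. Best approximation theorems and their converses

We begin with the theorem that keeps the whole conclusion of [15, Theorem 6.1].

**Theorem 6.1.** *Let $K$ be a downward isotone cone in a Banach space $X$. Assume one of the following:*

(i) *$X$ contains no copy of $c_0$;*

(ii) *$X$ contains no copy of $\ell_\infty$ and is chain-complete.*

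*Then, for every admissible pair $(f,y)$, the set $\mathcal B(f)\cap[0,y]$ is nonempty and re-inductive. In particular, $f$ has a minimal best approximation point below $y$.*

*Proof.* By Lemmas 4.1 and 2.2, $K$ is regular. Apply Theorem 5.1 with $Q=P$ and $b=y$. □

**Remark 6.1.** The upward theorem [15, Theorem 6.2] improves in the same way. Let $K$ be upward isotone, assume (i) or (ii), and let $f$ be increasing with $P(f(y))\subseteq[0,y]$. Then $K$ is regular, and $P(f(x))\subseteq[0,y]$ for all $x\in[0,y]$. Repeat the proof of Theorem 5.1 with maximal elements of the nonempty set

$$\{(z,a):z\in P(a),\ z\preccurlyeq y,\ f(0)\preccurlyeq a\preccurlyeq f(z)\}.$$

It shows that $\mathcal B(f)\cap[0,y]$ is nonempty and inductive. For an upward isotone cone, every admissible pair satisfies $P(f(y))\subseteq[0,y]$. Thus the cone of Example 4.1 is neither downward nor upward isotone.

Theorem 6.1 and Examples 3.1 and 3.2 give the following characterizations.

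**Corollary 6.1.** *Let $X$ be a Banach space.*

1. *$X$ contains no copy of $c_0$ if and only if, for every equivalent norm, every downward isotone cone has* (BA).
2. *$X$ contains no copy of $\ell_\infty$ if and only if, for every equivalent norm, every downward isotone cone for which $X$ is chain-complete has* (BA).

We turn to the converse.

**Theorem 6.2.** *Let $K$ be a cone in a Banach space $X$. If $K$ has* (BA), *then*

a) *$X$ is chain-complete;*

b) *$K$ is chainwise isotone.*

*If $P(a)$ has at most one point for each $a\in K-K$, as happens when $X$ is strictly convex, then* a) *and* b) *together are equivalent to* (BA). *If moreover $X$ contains no copy of $c_0$, then* b) *alone is equivalent to* (BA).

*Proof.* Assume (BA). Let $g$ be an increasing self-map of $[0,y]$, where $y\in K$. Extend it to $f:K\to[0,y]$ by giving it the value $y$ outside $[0,y]$. Then $(f,y)$ is admissible, and $\mathcal B(f)$ is the set of fixed points of $g$. Every nonempty order interval is a translate of some $[0,y]$, so Theorem 5.2 gives a). Lemma 4.2, with $Q_i=P(a_i)$, gives b).

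If nearest points are unique, b) says that $P$ is an increasing mapping from $K-K$ to $K$. For an admissible pair, $P\circ f$ is then an increasing self-map of $[0,y]$. An increasing self-map of a poset with a least element, in which every chain has a supremum, has a fixed point [1]. So a) and b) imply (BA).

If $X$ contains no copy of $c_0$, then b) implies a), by Lemmas 4.1 and 2.2. □

Example 4.1 shows that a) and b) do not imply (BA) when nearest points are not unique, and we do not obtain a criterion for (BA) itself in that generality. The next two theorems show exactly what chainwise isotonicity yields there. The first makes no assumption on the space, on order completeness, or on the existence of nearest points.

**Theorem 6.3.** *For a cone $K$ in a Banach space $X$, the following are equivalent:*

(i) *$K$ is approximately chainwise isotone;*

(ii) *every increasing $f:K\to K-K$ with relatively compact range satisfies*

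$$\inf_{x\in K}\big(\|f(x)-x\|-\operatorname{dist}(f(x),K)\big)=0.$$

*Moreover, if $K$ is chainwise isotone, $(f,y)$ is admissible and $f([0,y])$ is relatively compact, then the same infimum over $[0,y]$ is zero.*

*Proof.* Assume (i). The inequality $\rho(z,a)\le1$ implies $\|z\|\le2\|a\|+1$. So Theorem 5.4 applies with

$$D=\{x\in K:\|x\|\le2\sup\nolimits_K\|f\|+1\},$$

and gives (ii).

If (i) fails for a chain $(a_i)$ and some $\varepsilon>0$, apply Lemma 4.2 with $Q_i=\{z\in K:\rho(z,a_i)\le\varepsilon\}$. It gives a finite-valued increasing $f$ with $\rho(x,f(x))>\varepsilon$ on $K$. So (ii) fails.

For the last assertion, take $D=[0,y]$, which is bounded by Lemma 4.1. Append $y$ to a given finite chain in $f(D)$. Since $P(y)=\{y\}$, an increasing selection along the longer chain lies in $D$. So Theorem 5.4 applies again. □

**Theorem 6.4.** *For a finite-dimensional cone $K$ in a Banach space $X$, the following are equivalent:*

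(i) *$K$ is chainwise isotone;*

(ii) *for every admissible pair $(f,y)$, the operator $tf$ has a best approximation point in $[0,y]$ for all but countably many $t\in(0,1)$;*

(iii) *for every admissible pair, $\inf_{x\in K}\rho(x,f(x))=0$.*

*Proof.* (i)⇒(ii). By Theorem 4.1, $K=\Pi(\mathbb R^m_+)$ for a linear mapping $\Pi$ that sends the unit vectors to nonzero vectors. Put

$$W=\{v\in\mathbb R^m_+:\Pi v\preccurlyeq y\},\qquad A=[f(0),y],\qquad g=f\circ\Pi,\qquad Q(a)=\{v\in W:\Pi v\in P(a)\}.$$

The set $A$ lies in the finite-dimensional space $K-K$. There is a functional that is strictly positive on $K\setminus\{0\}$, so $A$ and $W$ are compact. The set $W$ is convex, and it contains $[0,v]$ whenever it contains $v$. Conditions (a) and (b) of Theorem 5.3 are clear.

To verify (c), append $y$ to a finite chain $(a_i)$ in $A$. By (i), there are $z_i\in P(a_i)$ with $z_1\preccurlyeq\dots\preccurlyeq z_n\preccurlyeq y$. Choose preimages in $\mathbb R^m_+$ of $z_1$ and of the differences $z_{i+1}-z_i$. Their partial sums form an increasing selection of $Q$.

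For all but countably many $t$, Theorem 5.3 now gives $v\in W$ with $v\in tQ(g(v))$. Then $x=\Pi v$ lies in $[0,y]$, and $x\in tP(f(x))=P(tf(x))$.

(ii)⇒(iii). If $x\in[0,y]\cap P(tf(x))$, then $\rho(x,f(x))\le2(1-t)\|f(x)\|$ by (2). The mapping $f$ is bounded on $[0,y]$, and $t$ can be taken arbitrarily close to $1$.

(iii)⇒(i). As in the proof of Theorem 6.3, Lemma 4.2 shows that $K$ is approximately chainwise isotone. In finite dimensions this is (i). □

The exceptional set in (ii) can be nonempty. For the mapping $f$ of Example 4.1, the pair $(2f,2y)$ is admissible, and $t=\frac12$ is exceptional.

**Corollary 6.2.** *Let $K$ be a finite-dimensional cone that is not polyhedral, such as a Lorentz cone of dimension at least three or the cone of positive semidefinite matrices of order at least two. For every norm, there is an admissible pair $(f,y)$ such that $f$ takes only two values and $\inf_{x\in K}\rho(x,f(x))>0$.*

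*Proof.* By Theorem 4.1, some two-term chain in $K-K$ has no increasing selection of nearest points. By compactness, for some $\varepsilon>0$ it has no increasing selection with $\rho\le\varepsilon$. Apply Lemma 4.2. □

## 7. Applications to variational inequalities

Let $J$ be the duality mapping of $X$. The problem $\mathrm{VI}(f,K)$ asks for $x\in K$ and $j\in J(x-f(x))$ such that

$$\langle z-x,j\rangle\ge0\quad\text{for all }z\in K.$$

By the dual characterization of nearest points [15, Lemma 2.1], its solution set is $\mathcal B(f)$. The results of Section 6 therefore give the following complement to [15, Theorem 8.1].

**Theorem 7.1.** *Let $K$ be a cone in a Banach space $X$.*

1. *If $K$ is downward isotone and $X$ contains no copy of $c_0$, then $\mathrm{VI}(f,K)$ has a minimal solution below $y$ for every admissible pair $(f,y)$.*
2. *If $K$ is downward isotone and $X$ contains no copy of $\ell_\infty$, then $\mathrm{VI}(f,K)$ is solvable for all admissible pairs if and only if $X$ is chain-complete.*
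3. *If $X$ is strictly convex, then $\mathrm{VI}(f,K)$ is solvable for all admissible pairs if and only if $X$ is chain-complete and $P$ is a well-defined increasing mapping on $K-K$.*
4. *If $K$ is finite-dimensional and chainwise isotone, then for every admissible pair, $\mathrm{VI}(tf,K)$ is solvable for all but countably many $t\in(0,1)$.*

*Proof.* Apply Theorems 6.1, 6.2 and 6.4. □

## References

[1] S. Abian and A. B. Brown, A theorem on partially ordered sets, with applications to fixed point theorems, *Canad. J. Math.* 13 (1961), 78–82.

[2] S. Athey, Single crossing properties and the existence of pure strategy equilibria in games of incomplete information, *Econometrica* 69 (2001), 861–889.

[3] C. Bessaga and A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, *Studia Math.* 17 (1958), 151–164.

[4] Y.-K. Che, J. Kim and F. Kojima, Monotone comparative statics without lattices, arXiv:1911.06442.

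[5] A. C. Davis, A characterization of complete lattices, *Pacific J. Math.* 5 (1955), 311–319.

[6] R. Espínola and A. Wiśnicki, The Knaster–Tarski theorem versus monotone nonexpansive mappings, arXiv:1705.07601.

[7] K. Fan, Extensions of two fixed point theorems of F. E. Browder, *Math. Z.* 112 (1969), 234–240.

[8] A. Frank and É. Tardos, Generalized polymatroids and submodular flows, *Math. Programming* 42 (1988), 489–563.

[9] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[10] J. Glück, Increasing sequences in ordered Banach spaces – new theorems and open problems, arXiv:2409.19768.

[11] G. Isac and A. B. Németh, Monotonicity of metric projections onto positive cones of ordered Euclidean spaces, *Arch. Math.* 46 (1986), 568–576.

[12] G. Isac and A. B. Németh, Every generating isotone projection cone is latticial and correct, *J. Math. Anal. Appl.* 147 (1990), 53–62.

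[13] D. Kong, L. Liu and Y. Wu, Best approximation and fixed-point theorems for discontinuous increasing maps in Banach lattices, *Fixed Point Theory Appl.* 2014, 2014:18.

[14] D. Kong, L. Liu and Y. Wu, The best approximation theorems and fixed point theorems for discontinuous increasing mappings in Banach spaces, *Abstr. Appl. Anal.* 2015, Article 165053.

[15] J. Li, Isotone cones in Banach spaces and applications to best approximations of operators without continuity conditions, arXiv:1710.04963.

[16] G. Markowsky, Chain-complete posets and directed sets with applications, *Algebra Universalis* 6 (1976), 53–68.

[17] H. Nishimura and E. A. Ok, Solvability of variational inequalities on Hilbert lattices, *Math. Oper. Res.* 37 (2012), 608–625.

[18] H. P. Rosenthal, On relatively disjoint families of measures, with some applications to Banach space theory, *Studia Math.* 37 (1970), 13–36.

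[19] R. E. Smithson, Fixed points of order preserving multifunctions, *Proc. Amer. Math. Soc.* 28 (1971), 304–310.

[20] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, *Acta Math.* 160 (1988), 19–64.
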